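# The Size of Monotone Flow Refueling Location Problem Formulations under Cyclic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Flow Refueling Location Problem (FRLP) asks where to build stations so that vehicles of limited range can repeat their round trips. Sugishita, Carvalho and Atallah introduced the cyclic FRLP, where the outbound and inbound routes may differ, and showed that the exponential-size covering formulations of the original problem carry over to it. We ask whether compact formulations carry over as well.

We consider a single demand and monotone formulations, in which opening a station can only relax the constraints. For every deviation tolerance $\alpha>1$ and every $\eta>0$, we construct sparse undirected networks with $n$ nodes on which every monotone formulation of the cyclic FRLP with continuous auxiliary variables has at least $n^{2-\eta}$ constraints. Nothing is assumed about the coefficients or the strength of the linear programming (LP) relaxation. On the same networks, $O(n^2)$ constraints suffice for the cyclic FRLP and $O(n)$ suffice for the original FRLP. Linear size can be recovered with about $\log_2 n$ auxiliary binary variables, and monotone formulations need almost that many.

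## 1 Introduction

In the FRLP of Kuby and Lim [11], a demand is served when its drivers can travel repeatedly between an origin and a destination without exhausting their batteries. Kim and Kuby [9] allowed detours up to a given tolerance. Both models use the same route in the two directions. Sugishita, Carvalho and Atallah [20] removed this requirement and called the result the *cyclic* FRLP. Following their terminology, we call the symmetric model the *original* FRLP.

Two kinds of formulation are common. Covering formulations impose set-covering constraints for each route [2, 22] or for each demand [1, 6], and can be exponentially large when detours are allowed. Flow formulations send a unit of flow through an expanded network of possible charging stops [13]. Such a network also reduces the separation of integer points to shortest path computations [1, 14].

The analysis in [20] concerns strength. It shows that the aggregated covering formulation dominates the disaggregated one and that both extend to cyclic routing. It also identifies an obstacle: on a cyclic route, the charge available at the origin is not known beforehand. The shortest path computation is therefore replaced by a labeling algorithm, and separation takes almost all of the reported running time on the larger network. This leaves open whether a better formulation or a better network could remove the obstacle.

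We show that, for monotone formulations with continuous auxiliary variables, it cannot be removed in the worst case. Trying every relevant charge level separately is nearly optimal, even if an arbitrarily weak LP relaxation is acceptable. Table 1 lists the results. There, $n$ is the number of nodes, $m$ is essentially the number of node pairs within range of each other, and $k\le n$ is the number of relevant charge levels.

**Table 1.** Constraints in a smallest monotone formulation of one demand. The lower bounds hold for every fixed $\alpha>1$ and $\eta>0$, on networks with $m\le 2n$.

| Routing | Tolerance | Auxiliary binaries | Upper bound | Worst-case lower bound |
|---|---|---|---|---|
| original | $\alpha\ge1$ | none | $O(m)$ | |
| cyclic | $\alpha=1$ | none | $O(m)$ | |
| cyclic | $\alpha>1$ | none | $O(km)$ | $n^{2-\eta}$ |
| cyclic | $\alpha>1$ | $\kappa$ | $O(m)$ if $\kappa=\lceil\log_2k\rceil$ | $2^{-\kappa}n^{2-\eta}-n$ |

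Classical lower bounds on LP size concern exact formulations or relaxations with a bounded gap [3, 4, 5, 10, 21]. Our systems need only be correct at binary points. They are essentially the weak monotone linear programming gates of Oliveira and Pudlák [16], studied by Hrubeš [8] as monotone separation complexity. Both papers ask for lower bounds in this model, and we know of no earlier superlinear one for an explicit function. Our method also gives a superpolynomial bound for a function unrelated to routing (Remark 9).

The proof combines two existing methods: the lifting of Sherali–Adams lower bounds [3, 10], and Razborov's rank method [18] in the form used by Pitassi and Robere [17]. Matrix scaling [19] removes all dependence on the coefficients. Our network adapts the ring of overlapping tuples that Lincoln, Vassilevska Williams and Williams [12] used to prove conditional time lower bounds for shortest cycles.

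Section 2 gives the definitions and the upper bounds. Section 3 proves a lower bound for general monotone systems, and Section 4 applies it to the cyclic FRLP. Section 5 discusses what remains open.

## 2 Compact Formulations of the FRLP

Let $G=(N,A)$ be a connected undirected graph with $n$ nodes and positive edge lengths, none exceeding the travel range $d$. We fix one demand, with origin $o$, destination $t\neq o$ and tolerance $\alpha\ge1$, and put $\tau=2\alpha\,\mathrm{dist}(o,t)$.

A vector $x\in\{0,1\}^N$ is a placement of stations. A closed walk is *repeatable* if it visits a station and cyclically consecutive station visits are at most $d$ apart along the walk. In the cyclic FRLP, $x$ *serves* the demand if some closed walk from $o$ to $t$ and back is repeatable and has length at most $\tau$. In the original FRLP, the inbound leg must also be the reverse of the outbound leg.

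A *formulation* of the demand is a system with real coefficients,

$$Ew+Fz+ey\le b+Bx,\qquad w\text{ a real vector},\quad z\in\{0,1\}^\kappa, \tag{1}$$

with the following property. For every $x\in\{0,1\}^N$, it is feasible with $y=0$, and it is feasible with $y=1$ if and only if $x$ serves the demand. Its *size* $s$ is its number of rows, including any bounds on $w$. It is *continuous* if $\kappa=0$ and *monotone* if $B\ge0$.

Both formulations in [20] are monotone. Both are continuous once the route variables are relaxed, which does not affect validity. More generally, suppose that the set of $x\in[0,1]^N$ for which a continuous formulation allows $y=1$ is upward closed. Substituting new variables $x'$ for $x$ and adding $0\le x'\le x$ makes it monotone at the cost of $2n$ rows. In particular, our lower bound covers every LP whose value function is a nondecreasing member of the class $K_q$ of [20].

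Call two nodes a *short pair* if they are joined by a path of length at most $d$ with no interior node in $\{o,t\}$. Let $m\ge n-1$ be the number of short pairs. Let $\Theta$ be the set of values $\mathrm{dist}(o,v)$, $v\in N$, that are at most $d$, and let $k=|\Theta|$.

**Proposition 1.** *The demand has a monotone formulation that is*

1. *continuous and of size $O(m)$, in the original FRLP;*
2. *continuous and of size $O(km)$, in the cyclic FRLP;*
3. *continuous and of size $O(m)$, in the cyclic FRLP with $\alpha=1$;*
4. *of size $O(m)$ with $\kappa=\lceil\log_2k\rceil$, in the cyclic FRLP.*

The constructions follow the expanded-network idea of [13]. A *transformed network* is a digraph with a source, a sink, nonnegative arc lengths and a length limit, all independent of $x$. Some of its nodes carry a label $j\in N$, and a path is *open* if $x_j=1$ for every label on it. We require that $x$ serves the demand exactly when some open source–sink path respects the limit.

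**Lemma 2.** *A transformed network yields a continuous monotone formulation of size linear in its number of arcs.*

*Proof.* Require a flow of value $y$ whose total length is at most $y$ times the limit, and bound the flow through each node labeled $j$ by $x_j$. For binary $x$ and $y=1$, a feasible flow decomposes into open paths and cycles. The average length of the paths is within the limit, so one of them is within the limit. The converse is immediate. ∎

*Proof of Proposition 1.* For $g\in\{o,t\}$, a *junction at $g$* is the following gadget with $O(n)$ arcs.

- It has one unlabeled node for each distinct value $\mathrm{dist}(u,g)\le d$. These are chained in increasing order by arcs of length zero.
- Each $u$ within range of $g$ enters the chain at $\mathrm{dist}(u,g)$, by an arc of that length.
- Each $v$ within range of $g$ is reached from the largest value not exceeding $d-\mathrm{dist}(g,v)$, by an arc of length $\mathrm{dist}(g,v)$.

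Thus the junction leads from $u$ to $v$ exactly when $\mathrm{dist}(u,g)+\mathrm{dist}(g,v)\le d$, and this sum is the length traveled.

Let $\Gamma$ consist of the labeled nodes $N$, two opposite arcs of length $\mathrm{dist}(u,v)$ for each short pair, and junctions at $o$ and $t$. Whenever $\mathrm{dist}(u,v)\le d$, there is a path of that length from $u$ to $v$ in $\Gamma$ with unlabeled interior. Conversely, every such path between labeled nodes describes a walk in $G$ of the same length, which is at most $d$.

(1) An out-and-back walk is repeatable exactly when its outbound leg has a first station within $d/2$ of the start, a last station within $d/2$ of the end, and gaps of at most $d$. Join the source to each $v$ with $\mathrm{dist}(o,v)\le d/2$, and each $v$ with $\mathrm{dist}(v,t)\le d/2$ to the sink, using these distances as lengths. Take the limit $\tau/2$.

For the other parts, let $\Gamma'$ consist of two copies of $\Gamma$, a junction at $t$ from the first to the second, and these arcs:

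- from the source to each $v$ in the first copy, of length $\mathrm{dist}(o,v)$;
- from each $v$ in the second copy to the sink, of length $\mathrm{dist}(v,o)$;
- from each $v$ in the first copy to the sink, of length $\mathrm{dist}(v,t)+\mathrm{dist}(t,o)$.

The cyclic demand is served if and only if $\Gamma'$ has an open source–sink path of length at most $\tau$ whose first and last arcs have total length at most $d$. Indeed, such a path describes a repeatable round trip. Conversely, take a repeatable round trip, reversed if necessary so that its outbound leg has a station. List its outbound stations in the first copy and its inbound stations, if any, in the second. Shortening the pieces between them gives the required path.

(2) For each $\theta\in\Theta$, take a copy of $\Gamma'$ that keeps only the source arcs of length at most $\theta$ and the sink arcs of length at most $d-\theta$. Identify all sources, identify all sinks, and use the limit $\tau$.

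(3) If $\alpha=1$, the shortest source–sink paths of $\Gamma'$ have length $\tau$. Delete the arcs lying on none of them, so that every remaining source–sink path has length $\tau$. Then reset all lengths to zero except on source and sink arcs, and use the limit $d$.

(4) Start from the flow system of Lemma 2 for $\Gamma'$ with limit $\tau$. Add variables $\lambda_\theta\ge0$, $\theta\in\Theta$, with sum $y$. Bound the flow on a source arc of length $l$ by $\sum_{\theta\ge l}\lambda_\theta$, and on a sink arc of length $l$ by $\sum_{\theta\le d-l}\lambda_\theta$. Give the elements of $\Theta$ distinct $\kappa$-bit codes. For each bit $i$, bound the total $\lambda$-weight of the codes with a one there by $z_i$, and of the codes with a zero there by $1-z_i$. For $y=1$ and binary $z$, all weight lies on a single $\theta$, and the system is that of one copy in (2). ∎

Part (4) needs its binary variables because a flow can average two infeasible trips. One may have length $\tau-1$ and a gap of $d+1$ across the origin, and the other length $\tau+1$ and a gap of $d-1$. The next two sections show that no small continuous monotone system excludes all mixtures of this kind.

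## 3 Size of Monotone Systems

Fix integers $r,M\ge2$. Logarithms are in base 2, and expectations are uniform.

A *pointer* is a vector $a\in[M]^r$. A *partial pointer* $C$ is a map from a set $J\subseteq[r]$ to $[M]$. We write $|C|=|J|$, and $C\subseteq a$ if $a$ extends $C$. A *table* is an element $\omega$ of $\Omega=\{-1,1\}^{[r]\times[M]}$. A partial pointer reads the *pattern* $\omega[C]=(\omega_{i,C(i)})_{i\in J}$ from a table, and $\sigma_C(\omega)$ denotes the product of the entries read. The functions $\sigma_C$ are orthonormal.

For $\pi:\{-1,1\}^r\to\mathbb R$ and $c\in\{-1,1\}^J$, let $\pi_J(c)=\mathbb E[\pi(\zeta)\mid\zeta_J=c]$. For $1\le\ell\le r$, we call $\pi$ a *pseudo-density of level $\ell$* if

- $\mathbb E\pi=1$ and $|\pi|\le2^r$ everywhere, and
- whenever $|J|\le\ell$, each value $\pi_J(c)$ is either zero or at least one.

A pattern $c$ on such a set $J$ is *null* if $\pi_J(c)=0$.

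**Proposition 3.** *Let $\pi$ be a pseudo-density of level $\ell$. Let $x^a,x^\omega\in\{0,1\}^n$ be given for all pointers $a$ and tables $\omega$. Let $\mathcal J$ be the set of coordinates $j$ with $x_j^a>x_j^\omega$ for some $a$ and $\omega$. Suppose that each $j\in\mathcal J$ has a partial pointer $C_j$, with $|C_j|\le\ell$, such that for all $a$ and $\omega$,*

$$x^a_j=1\ \Rightarrow\ C_j\subseteq a,\qquad\qquad x^\omega_j=0\ \Rightarrow\ \omega[C_j]\text{ is null}.$$

*If a system (1) with $B\ge0$ and $y=1$ is feasible at every $x^a$ and infeasible at every $x^\omega$, then*

$$2^\kappa(s+n)\ \ge\ \frac{M^\ell}{(r\log M)^{c_0r^2}},$$

*where $c_0$ is an absolute constant.*

The proof uses two lemmas. Call a nonnegative function $\varphi$ *$\Lambda$-flat* if $\max\varphi\le\Lambda\,\mathbb E\varphi$. The zero function is flat, and nonnegative combinations of $\Lambda$-flat functions are $\Lambda$-flat. The first lemma is a form of matrix scaling [19].

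**Lemma 4.** *Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_T$ be nonnegative functions on $\Omega$, and let $0<\delta<1$. There is $\rho:\Omega\to\mathbb R_{\ge0}$ with $\Pr[\rho=0]<\delta$ such that every $\rho\varphi_i$ is $(2T^2/\delta)$-flat.*

*Proof.* Start with $X=\Omega$. While some $i$ satisfies $0<\Pr[X\cap\operatorname{supp}\varphi_i]<\delta/T$, delete $\operatorname{supp}\varphi_i$ from $X$. Each index is used at most once, so in the end $\Pr[\Omega\setminus X]<\delta$. We will take $\rho=0$ outside $X$, so we may discard the functions that vanish on $X$.

For $\omega\in X$, let $S(\omega)=\{i:\varphi_i(\omega)>0\}$, which contains $1$. For each remaining $i$, put

$$p_i=\mathbb E\left[\frac{\mathbf 1[\omega\in X,\ i\in S(\omega)]}{|S(\omega)|}\right]\ge\frac{\delta}{T^2},$$

and define

$$\Psi(\lambda)=\mathbb E\Big[\mathbf 1_X\ln\sum_i e^{\lambda_i}\varphi_i\Big]-\sum_ip_i\lambda_i .$$

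At each $\omega\in X$, the logarithm is at least the average of $\lambda_i+\ln\varphi_i(\omega)$ over $i\in S(\omega)$. The terms in $\lambda$ then cancel, so $\Psi$ is bounded below.

At a minimizer of $\Psi(\lambda)+\gamma\|\lambda\|^2$ we have $\gamma\|\lambda\|^2\le\Psi(0)-\inf\Psi$, and hence $\|\nabla\Psi\|=2\gamma\|\lambda\|=O(\sqrt\gamma)$. Taking $\gamma>0$ small, we find $\lambda$ with $|\partial_i\Psi(\lambda)|\le\delta/(2T^2)$ for all $i$.

Let $\rho=1/\sum_ie^{\lambda_i}\varphi_i$ on $X$. Then $e^{\lambda_i}\rho\varphi_i$ is at most $1$, and its mean is $p_i+\partial_i\Psi(\lambda)\ge\delta/(2T^2)$. ∎

The second lemma is a standard consequence of hypercontractivity. We use the following statement: every polynomial $P$ of degree at most $r$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{r/2}\|P\|_2$ for $q\ge2$ [15, Theorem 9.21].

**Lemma 5.** *Let $\Lambda\ge4$, and let $f:\Omega\to\mathbb R$ satisfy $\mathbb E|f|\le\nu$ and $\max|f|\le\Lambda\nu$. Then, summing over all partial pointers,*

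$$\sum_C(\mathbb E[f\sigma_C])^2\le4(\log\Lambda)^r\nu^2 .$$

*Proof.* Let $P=\sum_C\mathbb E[f\sigma_C]\,\sigma_C$ and $q=\log\Lambda$. We have $\|f\|_{q/(q-1)}\le\nu\Lambda^{1/q}=2\nu$. By Hölder's inequality, $\|P\|_2^2=\mathbb E[fP]\le2\nu q^{r/2}\|P\|_2$. The sum in the statement equals $\|P\|_2^2$. ∎

The proof of Proposition 3 starts from an identity given by LP duality, as in [8, 21]. The approach of [3, 10] averages such an identity against $\pi$. Its errors grow with the size of the terms, which is unbounded here. We therefore split off the parts supported on null patterns and control them by a dimension count, which ignores their size.

*Proof of Proposition 3.*

**Step 1: an identity.** For each $z\in\{0,1\}^\kappa$ and each table $\omega$, Farkas' lemma gives $\mu=\mu^z(\omega)\ge0$ with

$$\mu^{\top}E=0,\qquad \mu^{\top}(b+Bx^\omega-Fz-e)=-1.$$

Put $\beta^z(\omega)=B^{\top}\mu^z(\omega)$, which is nonnegative by monotonicity. For each pointer $a$, fix a solution at $x^a$, with binary part $z(a)$ and slack vector $\mathrm{sl}(a)\ge0$. For $z=z(a)$ we get $\mu^z(\omega)^{\top}\mathrm{sl}(a)=-1+\beta^z(\omega)^{\top}(x^a-x^\omega)$. Rearranging,

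$$\sum_{j\in\mathcal J}x_j^a\,\beta^z_j(\omega)(1-x_j^\omega)=1+\mathrm{sl}(a)^{\top}\mu^z(\omega)+\sum_j(1-x_j^a)\,\beta_j^z(\omega)x_j^\omega .$$

Let $g_{z,j}(\omega)=\beta_j^z(\omega)(1-x_j^\omega)$. This function vanishes unless $\omega[C_j]$ is null. Let $R=2^\kappa(s+n)$, and let $v_1,\dots,v_R$ list the entries of $\mu^z(\omega)$ and the functions $\beta^z_j(\omega)x_j^\omega$, over all $z$. With $v_0\equiv1$, we have for every pointer $a$

$$\sum_{j\in\mathcal J}x_j^a\,g_{z(a),j}=\sum_{i=0}^Ru_i(a)\,v_i, \tag{2}$$

where $v_i\ge0$, $u_i(a)\ge0$ and $u_0(a)=1$. We may assume $R<M^r$, since otherwise there is nothing to prove.

**Step 2: scaling.** Consider the functions $v_i\cdot\mathbf 1[\omega[C]=c]$, over all $i$, all partial pointers $C$ and all patterns $c$. There are $T=(R+1)(2M+1)^r$ of them, including the constant $1$. Lemma 4 with $\delta=2^{-r}$ gives $\rho$ such that $\Pr[\rho=0]<2^{-r}$ and every

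$$\varphi_{i,C,c}=\rho\,v_i\,\mathbf 1[\omega[C]=c]$$

is $\Lambda$-flat, where $\Lambda=2^{r+1}T^2$. Put $\xi=4(\log\Lambda)^r$, and note that $\log\Lambda=O(r\log M)$.

**Step 3: cores.** Let $C'$ be a nonempty partial pointer whose domain is disjoint from that of $C$. Call it *heavy* for $(i,C)$ if, for some $c$,

$$|\mathbb E[\varphi_{i,C,c}\,\sigma_{C'}]|>2^{-2r-1}\,\mathbb E\varphi_{i,C,c}.$$

By Lemma 5, applied to each of the at most $2^r$ patterns, at most $2^{5r+2}\xi$ partial pointers are heavy for $(i,C)$.

Define the *cores* of $i$ recursively. The empty partial pointer is a core. If $C$ is a core and $C'$ is heavy for $(i,C)$, then $C\cup C'$ is a core. The recursion has depth at most $r$, so each $i$ has at most $Q=(1+2^{5r+2}\xi)^r$ cores. Observe that $Q\xi\le(r\log M)^{O(r^2)}$.

Let $\mathcal A$ be the set of pointers that extend no core of size at least $\ell$, for any $i$. At most $(R+1)QM^{r-\ell}$ pointers lie outside $\mathcal A$. If this number exceeds $M^r/2$, the claimed bound follows. So assume $|\mathcal A|\ge M^r/2$.

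For $a\in\mathcal A$, let $C(i,a)$ be maximal among the cores of $i$ contained in $a$. It has size less than $\ell$, and no partial pointer contained in $a$ is heavy for $(i,C(i,a))$. Define

$$\Phi_a=\sum_{i=0}^Ru_i(a)\sum_{c\text{ not null}}\varphi_{i,C(i,a),c}.$$

This function is nonnegative and $\Lambda$-flat. It is also nonzero. Indeed, since $\mathbb E\pi=1$, some pattern on the domain of $C(0,a)$ is not null, and it is read with probability at least $2^{-r}>\Pr[\rho=0]$.

We will use the following expansion twice. If $C\subseteq a$ has domain $J$, then on the event $\omega[C]=c$,

$$\pi(\omega[a])=\sum_{S\subseteq[r]\setminus J}\hat\pi_c(S)\,\sigma_{a|_S}(\omega),\qquad \hat\pi_c(S)=\mathbb E\Big[\pi(\zeta)\prod_{i\in S}\zeta_i\ \Big|\ \zeta_J=c\Big]. \tag{3}$$

Take $C=C(i,a)$ and a pattern $c$ that is not null, and write $\varphi=\varphi_{i,C,c}$. The constant coefficient in (3) is $\pi_J(c)\ge1$. There are fewer than $2^r$ other coefficients, each of absolute value at most $2^r$, and none of the corresponding partial pointers is heavy. Therefore $\mathbb E[\pi(\omega[a])\varphi]\ge\frac12\mathbb E\varphi$. Summing gives

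$$\mathbb E[\pi(\omega[a])\,\Phi_a]\ge\tfrac12\,\mathbb E\Phi_a . \tag{4}$$

**Step 4: a small subspace.** For $a\in\mathcal A$, put

$$f_a(\omega)=\sigma_a(\omega)\,\pi(\omega[a])\,\Phi_a(\omega)/\mathbb E\Phi_a .$$

We show that these functions lie in a common subspace of small dimension.

Let $\mathcal G$ consist of the functions $\rho\,g_{z,j}\mathbf 1[\omega[C_j]=c]$, and the functions $\varphi_{i,C,c}$ with $C$ a core of $i$. This family does not depend on $a$, and $|\mathcal G|\le2^{r+1}(R+1)Q$. Multiplying (2) by $\rho$ gives

$$\Phi_a=\sum_{j\in\mathcal J}x_j^a\,\rho\,g_{z(a),j}-\sum_{i=0}^Ru_i(a)\sum_{c\text{ null}}\varphi_{i,C(i,a),c}.$$

Thus $\Phi_a$ is a linear combination of members of $\mathcal G$, each supported on an event $\omega[C]=c$ with $C\subseteq a$, $|C|\le\ell$ and $c$ null.

Consider such an event, and let $J$ be the domain of $C$. Let $S\subseteq[r]\setminus J$ satisfy $|J|+|S|\le\ell$. The values of $\pi_{J\cup S}$ on the extensions of $c$ are nonnegative and average to zero, so they all vanish. Hence $\hat\pi_c(S)=0$, and only sets with $|J|+|S|>\ell$ occur in (3).

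On the event, multiplication by $\sigma_a$ turns $\sigma_{a|_S}$ into $\pm\sigma_{a|_{[r]\setminus(J\cup S)}}$, with a sign determined by $c$. So $\sigma_a\,\pi(\omega[a])$ agrees there with a linear combination of functions $\sigma_{C'}$ with $|C'|<r-\ell$. It follows that every $f_a$ belongs to

$$W=\operatorname{span}\{\psi\,\sigma_{C'}:\psi\in\mathcal G,\ |C'|<r-\ell\},\qquad \dim W\le2^{2r+1}(R+1)QM^{r-\ell}. \tag{5}$$

**Step 5: rank.** Let $Z$ be the square matrix with entries $Z_{aa'}=\mathbb E[f_a\sigma_{a'}]$ for $a,a'\in\mathcal A$. Each row is the image of $f_a$ under a fixed linear map, so $\operatorname{rank}Z\le\dim W$.

By (4), every diagonal entry is at least $1/2$. Since $\mathbb E|f_a|\le2^r$ and $\max|f_a|\le2^r\Lambda$, Lemma 5 bounds the squared norm of every row by $4^r\xi$. The trace of a matrix is at most the sum of its singular values, so the Cauchy–Schwarz inequality gives

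$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2}\ge\frac{|\mathcal A|}{4^{r+1}\xi}\ge\frac{M^r}{2^{2r+3}\xi}.$$

Comparing with (5) yields $R+1\ge M^\ell/(2^{4r+4}Q\xi)$, which implies the stated bound. ∎

## 4 Size of Formulations of the Cyclic FRLP

**Theorem 6.** *For every $\alpha>1$ and $0<\eta<1$, there are undirected networks with arbitrarily large $n$, with $m=|A|\le2n$, and with one demand of tolerance $\alpha$, such that every monotone formulation of that demand in the cyclic FRLP satisfies*

$$2^\kappa\max\{s,n\}\ge n^{2-\eta}.$$

*In particular, on these networks:*

1. *every continuous monotone formulation has size at least $n^{2-\eta}$;*
2. *every monotone formulation of size $O(n)$ has at least $(1-\eta)\log n-O(1)$ auxiliary binary variables;*
3. *every transformed network has $\Omega(n^{2-\eta})$ arcs.*

Since $k\le n$ and $m\le2n$, the constructions in Proposition 1 match all three bounds up to $\eta$. To prove the theorem, we first obtain a pseudo-density from parity equations and then encode the equations in a road network.

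### 4.1 Parity equations

Let $H$ be a connected graph with vertices $1,\dots,L$, where $L\ge4$, and edge set $[r]$. Write $\partial U$ for the set of edges leaving a vertex set $U$. Put $\chi_1=-1$ and $\chi_p=1$ for $p>1$. The Tseitin equations

$$\prod_{i\in\partial\{p\}}\zeta_i=\chi_p,\qquad p=1,\dots,L, \tag{6}$$

have no solution in $\{-1,1\}^r$, because their product reads $1=-1$. The following construction is due to Grigoriev [7]. We include the proof for the parameters we need.

**Lemma 7.** *Let $\ell\le r$. Suppose that all degrees in $H$ are at most $\ell$, and that $|\partial U|\le\ell$ implies $|U|<L/3$ or $|U|>2L/3$. Then there is a pseudo-density of level $\ell$ for which every pattern on $\partial\{p\}$ violating equation $p$ is null.*

*Proof.* Let $\mathcal U$ be the family of sets $U$ with $|U|<L/3$ and $|\partial U|\le\ell$. Define

$$\pi(\zeta)=\sum_{U\in\mathcal U}\ \prod_{p\in U}\chi_p\prod_{i\in\partial U}\zeta_i .$$

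Only $U=\emptyset$ has empty boundary, so $\mathbb E\pi=1$. Also $|\pi|\le|\mathcal U|\le2^{L-1}\le2^r$.

For $|J|\le\ell$, the value $\pi_J(c)$ is the same sum, evaluated at $c$ and restricted to $\mathcal U_J=\{U\in\mathcal U:\partial U\subseteq J\}$. The symmetric difference of two members of $\mathcal U_J$ has its boundary in $J$ and fewer than $2L/3$ vertices, so it belongs to $\mathcal U_J$. Thus $\mathcal U_J$ is a group, and the summand is a character of it.

The sum is therefore $|\mathcal U_J|\ge1$ if the character is trivial, and zero otherwise. If $J=\partial\{p\}$ and $c$ violates equation $p$, the character equals $-1$ at $\{p\}\in\mathcal U_J$. ∎

Given $\alpha$ and $\eta$, fix an integer $h\ge3$ so large that, with $L=3h^2$,

$$\frac7{h+3}<\eta,\qquad 100<\frac{100+150L}{\alpha}\le97+150L. \tag{7}$$

Let $H$ have the *step edges* $\{p,p+1\}$ and the *jump edges* $\{p,p+h\}$, with indices modulo $L$. Then $r=2L$ and all degrees equal $4$.

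Lemma 7 applies with $\ell=2h-1$. To see this, suppose $|\partial U|\le2h-1$. The jump edges form $h$ disjoint cycles, each containing an even number of edges of $\partial U$, so one contains none. After complementing $U$ if necessary, this cycle avoids $U$. Its vertices cut the cycle of step edges into intervals of $h-1$ vertices. Each interval that meets $U$ contributes at least two step edges to $\partial U$. Hence $|U|\le(h-1)^2<L/3$.

For $p=0,\dots,L$, let $I_p$ consist of the step edge $\{p,p+1\}$ and the jump edges $\{p',p'+h\}$ with $p-h<p'\le p$. These sets have the following properties:

- $|I_p|=h+1$ and $I_L=I_0$;
- $I_{p-1}\cup I_p$ has $h+3$ elements and contains $\partial\{p\}$;
- each edge of $H$ lies in a nonempty, cyclically consecutive run of the sets $I_p$.

### 4.2 The road network

Let $M$ be large, and put

$$K=M^{h+1},\qquad d=100K,\qquad D=(100+150L)K.$$

The network $G$ has three parts, which meet only at $o$ and $t$.

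**The mesh** has layers $0,\dots,2L$. The nodes of layer $2p$ are the partial pointers with domain $I_p$. The nodes of layer $2p-1$ are the partial pointers with domain $I_{p-1}\cup I_p$, and each is joined to its restrictions in the two adjacent layers. Number the partial pointers on $I_0$ from $1$ to $K$, and let $o_i$ and $t_i$ be the copies of the $i$-th one in layers $0$ and $2L$. Join $o$ to every $o_i$, and every $t_j$ to $t$. Table 2 gives the lengths.

**Table 2.** Edge lengths in the mesh.

| Edge | Length |
|---|---|
| $o$ to $o_i$ | $50K-i$ |
| $o_i$ to layer $1$ | $75K+2i$ |
| layer $2L-1$ to $t_j$ | $75K-2j$ |
| $t_j$ to $t$ | $50K+j$ |
| any other | $75K$ |

**The lanes** are $K$ internally disjoint paths from $o$ to $t$. Lane $l$ consists of an edge of length $50K+l$, then $2L$ edges of length $75K$, and then an edge of length $50K-l$. Each lane has length $D$.

**The bypass** is a path from $o$ to $t$ of length $D/\alpha$, divided into $\lceil D/(\alpha d)\rceil$ equal edges. By (7), $d<D/\alpha\le D-3K$, so these edges have lengths in $(d/2,d]$.

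Any walk from $o$ to $t$ through the mesh or a lane includes $2L+2$ edges of total length at least $D-3K$. Hence $\mathrm{dist}(o,t)=D/\alpha$ and $\tau=2D$.

Every edge has length between $49K$ and $d$. Two edges meeting at a node other than $o$ or $t$ have total length greater than $d$. Thus the short pairs are exactly the edges, and counting gives $m=|A|\le2n$ and $n=\Theta(M^{h+3})$.

Call an $o$–$t$ path through the mesh *straight* if it visits each layer once. A straight path through $o_i$ and $t_j$ has length $D+i-j$. The restrictions of a pointer $a$ form a straight path through $o_i$ and $t_i$, where $i=i(a)$ is the number of $a|_{I_0}$.

Conversely, every straight path through $o_i$ and $t_i$ arises from a pointer. Its nodes in consecutive even layers agree on their common domain, and so do its nodes in layers $0$ and $2L$. Since each edge of $H$ lies in a cyclically consecutive run of the sets $I_p$, it receives a single value.

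Let $x^a$ place stations at the interior nodes of the straight path of $a$ and of lane $i(a)$, and nowhere else.

**Lemma 8.** *Suppose that $x$ has no station at $o$, at $t$ or on the bypass. Then $x$ serves the demand in the cyclic FRLP if and only if $x\ge x^a$ for some pointer $a$.*

*Proof.* If $x\ge x^a$, drive out along the path of $a$ and return on lane $i(a)$. The length is $2D=\tau$. The gaps across $o$ and across $t$ equal $d$, and every other gap is a single edge.

Conversely, take a repeatable round trip of length at most $2D$. Each leg contains a subwalk between $o$ and $t$ that stays in the mesh, in one lane, or on the bypass. The bypass is impossible, since it has no station and is longer than $d$. So each leg includes $2L+2$ edges of total length at least $D-3K$. One further edge would bring the trip to at least $2D-6K+49K>\tau$. Hence each leg is a lane or a straight path. All its interior nodes have stations, because two consecutive edges exceed the range.

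Two lanes would leave a gap greater than $d$ across $o$, and two straight paths would do so across $t$. The trip therefore uses one lane $l$ and one straight path, say through $o_i$ and $t_j$. The gap across $o$, the gap across $t$ and the length limit give, respectively,

$$l\le i,\qquad j\le l,\qquad i\le j.$$

Thus $i=j=l$. The straight path comes from a pointer $a$, and $x\ge x^a$. ∎

### 4.3 Proof of the lower bound

*Proof of Theorem 6.* For a table $\omega$, let $x^\omega$ place stations at exactly the following nodes:

- the interior nodes of all lanes;
- all nodes in even layers;
- for each $p$, those nodes $C$ of layer $2p-1$ for which $\omega[C]$ satisfies equation $p$ of (6).

For every pointer $a$, the vector $\omega[a]$ violates some equation, so $x^\omega\not\ge x^a$. By Lemma 8, no $x^\omega$ serves the demand, while every $x^a$ does.

A node $j$ with $x_j^a>x_j^\omega$ for some $a$ and $\omega$ lies in an odd layer $2p-1$. Let $C_j$ be its restriction to $\partial\{p\}$, which has size $4\le\ell$. If $x_j^a=1$, then $C_j\subseteq a$. If $x_j^\omega=0$, then $\omega[C_j]$ is null by Lemma 7.

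Proposition 3 now applies with $\ell=2h-1$. Since $h$ is fixed and $n=\Theta(M^{h+3})$,

$$2^\kappa(s+n)\ge\frac{M^{2h-1}}{(\log M)^{O(1)}}\ge\frac{n^{2-7/(h+3)}}{(\log n)^{O(1)}}.$$

By (7), this exceeds $2n^{2-\eta}$ for large $M$, which proves the main inequality. Assertions (1) and (2) follow directly, and (3) follows from (1) and Lemma 2. ∎

Monotonicity would be difficult to drop. A Boolean circuit can be simulated at binary inputs by a linear system with a constant number of rows per gate (see [8, 21]). Assertion (1) without monotonicity would thus give a nearly quadratic lower bound for unrestricted circuits computing an explicit function.

**Remark 9.** Proposition 3 also gives a superpolynomial bound of the kind asked for in [8, 16]. Let $H$ be a cubic expander, so that Lemma 7 applies with $\ell=\Omega(r)$. Take one variable for each vertex $p$ and each partial pointer on $\partial\{p\}$, giving $n=LM^3$ variables. Let $x^a$ indicate the restrictions of $a$, and let $x^\omega$ indicate the partial pointers whose patterns satisfy their equations. Consider the monotone function that accepts $x$ exactly when $x\ge x^a$ for some $a$. It rejects every $x^\omega$. With $r=\Theta(\sqrt{\log M})$, Proposition 3 shows that every continuous monotone system representing it has $n^{\Omega(\sqrt{\log n})}$ rows.

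## 5 Conclusions

The covering formulations in [20] have the same form under symmetric and cyclic routing, but the smallest formulations of the two models can differ substantially. For any fixed $\alpha>1$, a continuous monotone formulation of one cyclic demand can require nearly quadratic size on a network where linear size suffices for the original FRLP. The same holds for any fixed transformed network that reduces the feasibility test to one shortest path problem. In these settings, enumerating the charge at the origin or encoding it in binary variables is nearly optimal in the worst case.

Our networks are not planar and have nodes of large degree, so road-like networks may admit smaller formulations. When $m$ is of order $n^2$, a gap remains between our lower bound and the upper bound $O(n^3)$. Finally, Theorem 6 counts all rows of a formulation. It does not bound the number that a branch-and-cut algorithm generates for a particular budget and objective.

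## References

[1] O. Arslan, O. E. Karaşan, A. R. Mahjoub, H. Yaman. A branch-and-cut algorithm for the alternative fuel refueling station location problem with routing. *Transportation Science* 53, 2019.

[2] I. Capar, M. Kuby, V. J. Leon, Y.-J. Tsai. An arc cover–path-cover formulation and strategic analysis of alternative-fuel station locations. *European Journal of Operational Research* 227, 2013.

[3] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63, 2016.

[4] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62, 2015.

[5] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47, 2018.

[6] P. Göpfert, S. Bock. A Branch&Cut approach to recharging and refueling infrastructure planning. *European Journal of Operational Research* 279, 2019.

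[7] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259, 2001.

[8] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity* 29, 2020.

[9] J.-G. Kim, M. Kuby. The deviation-flow refueling location model for optimizing a network of refueling stations. *International Journal of Hydrogen Energy* 37, 2012.

[10] P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

[11] M. Kuby, S. Lim. The flow-refueling location problem for alternative-fuel vehicles. *Socio-Economic Planning Sciences* 39, 2005.

[12] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018. arXiv:1712.08147.

[13] S. A. MirHassani, R. Ebrazi. A flexible reformulation of the refueling station location problem. *Transportation Science* 47, 2013.

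[14] N. Nordlund, L. Tassiulas, J.-H. Lange. Optimization methods for the capacitated refueling station location problem with routing. arXiv:2310.05569, 2023.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] M. de Oliveira Oliveira, P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory* 11, 2019.

[17] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018.

[18] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.

[19] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35, 1964.

[20] N. Sugishita, M. Carvalho, R. Atallah. The strength of flow refueling location problem formulations and an extension to cyclic routing. arXiv:2409.04554, 2024.

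[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 1991.

[22] B. Yıldız, O. Arslan, O. E. Karaşan. A branch and price approach for routing and refueling station location model. *European Journal of Operational Research* 248, 2016.
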